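\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\anc}[1]{{#1^{\uparrow}}}
\newcommand{\des}[1]{{#1^{\downarrow}}}
\newcommand{\fun}[1]{{#1^{\updownarrow}}}
\newcommand{\sanc}[1]{{#1^{\upuparrows}}}
\newcommand{\sdes}[1]{{#1^{\downdownarrows}}}
\newcommand{\rs}{\mathsf{s}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{LQG Synthesis on Multitrees:\\ Rational Recursions and the Square of the Wiener Index}
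\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayyar and Lessard showed that output-feedback LQG controllers on a multitree need only estimate the states of their ancestors and descendants. We determine how far the \emph{computation} of these controllers can be compressed. We count the real numbers that a synthesis algorithm passes between consecutive time steps. For centralized LQG with $n$ states, the Riccati recursions pass $O(n^2)$. Consider a connected multitree with at least four states per node, time-varying data, and a sufficiently long horizon. For algorithms made of finitely many arithmetic operations and comparisons, the least possible count is $\Theta(D^2)$, where $D$ is the directed Wiener index of the graph weighted by the state dimensions. The constant tends to $1/2$ as the dimensions grow. For a chain of $N$ four-state nodes, this is order $N^6$ in place of $N^2$. The lower bound permits any number of forward and backward sweeps. It holds on almost every instance for exact synthesis, and its order persists in the worst case for synthesis within any fixed factor of optimal. The proof embeds an arbitrary constrained least-squares problem with $\Theta(D)$ unknowns in the control problem.
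\end{abstract}

\section{Introduction}\label{sec:intro}

The classical LQG controller is compact in two senses. Online, it replaces the measurement history by a state estimate. Offline, its gains come from two Riccati recursions, so the parts of the model before and after any given time interact through only two symmetric matrices.

Nayyar and Lessard~\cite{NL} extended the first property to decentralized systems on \emph{multitrees}. These are the acyclic graphs whose transitive reduction has at most one directed path between any two nodes. They deferred the computation of the gains to a second part, and announced a complexity similar to that of the centralized problem. This suggests two questions.
\begin{enumerate}
\item[Q1] How large must the recursions be that compute an optimal controller on a given multitree?
\item[Q2] Can they be made smaller by iterating them, or by accepting a suboptimal controller?
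\end{enumerate}
We measure an algorithm by its \emph{traffic}, the number of reals that it passes between two consecutive time steps over its whole run. If node $i$ has $n_i$ states, the answer to Q1 is governed by
\begin{equation}\label{eq:D}
D=\sum_{a\to d}\dist(a,d)\,n_a n_d ,
\end{equation}
where the sum is over pairs of nodes joined by a directed path and $\dist$ is the length of that path. This is a directed, weighted form of the Wiener index~\cite{wiener}.

We give an algorithm whose main step is one $D\times D$ Riccati recursion. Our main result is that its traffic is optimal up to an absolute constant, on every connected multitree with at least four states per node. It is asymptotically optimal, constant included, as the node dimensions grow. The same bound answers Q2: iteration does not lower the total traffic, and guaranteeing any fixed approximation factor still takes traffic of order $D^2$.

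The lower bounds concern time-varying problems whose horizon exceeds a polynomial in $D$. They apply to algorithms that use arithmetic and comparisons, with an operation count that may be arbitrarily large but is bounded independently of the numerical data.

\subsection{Prior work}

Two lines of work are relevant.
\begin{enumerate}
\item \emph{Synthesis for partially nested systems.} Linear strategies are optimal by~\cite{hochu}. With state feedback and independent noise, the design splits into one Riccati equation per node~\cite{shah}. Explicit solutions are also known for dynamically decoupled agents with local measurements~\cite{kashyap}. With general output feedback, estimation and control are coupled.

The closest work is that of Lessard and Nayyar~\cite{LN}. They reduce the coupling for two players to a linear two-point boundary-value problem, solvable with effort proportional to the horizon. Tanaka and Parrilo~\cite{tanaka} obtain linearly coupled Riccati equations for time-invariant chains, under a nonsingularity assumption. Our algorithm carries the reduction in these two papers over to multitrees. More recently, You and Zhang~\cite{you} gave a dynamic program for a class of partially nested problems, whose state includes estimates of the controllers' private information. We have not located the second part of~\cite{NL}, and we know of no earlier lower bound on the size of such recursions.

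\item \emph{Communication in algebraic computation.} Abelson~\cite{abelson} bounded the number of real messages between two processors by the rank of a mixed Hessian. Luo and Tsitsiklis~\cite{luo} used algebraic geometry to obtain a quadratic bound, for a restricted class of protocols, on computing an entry of $(X+Y)^{-1}$. There Abelson's bound is only linear. Our Lemma~\ref{lem:pole} combines Abelson's rank argument with their idea of exploiting the denominator, in a form that survives a singular limit. The new ingredient is the embedding of Theorem~\ref{thm:embed}, which finds a matrix problem of order $D$ inside LQG control.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the control problem and the model of computation. Section~\ref{sec:main} states the results and gives examples. Sections~\ref{sec:pp} and~\ref{sec:proof} contain the proofs, with four lemmas deferred to the appendices. Section~\ref{sec:end} discusses what remains open.

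\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Subscripts denote time and are omitted when an equation holds for every $t$. In that case ``$+$'' stands for $t+1$. Sets of nodes used as superscripts select subvectors and submatrices. We write $\mathbf e_a$ for a coordinate vector. For random variables, $O(\cdot)$ refers to the standard deviation.

\subsection{Graphs}

Let $G=(\mathcal V,\mathcal E)$ be a directed acyclic graph with $N\ge2$ nodes, identified with its transitive reduction. If $(p,j)\in\mathcal E$, then $p$ is a \emph{parent} of $j$. We write $a\to d$ if there is a directed path from $a$ to $d$, possibly of length zero. Two nodes are \emph{incomparable} if neither has a path to the other. Following~\cite{NL}, put
\[
\anc j=\{a:a\to j\},\quad \des j=\{d:j\to d\},\quad
\sanc j=\anc j\setminus\{j\},\quad \sdes j=\des j\setminus\{j\},\quad \fun j=\anc j\cup\des j .
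\]
The graph is a \emph{multitree} if no two incomparable nodes have both a common ancestor and a common descendant. Directed paths are then unique, and $\sanc j$ is the disjoint union of the sets $\anc p$ over the parents $p$ of $j$.

Write $n_{\mathcal S}=\sum_{i\in\mathcal S}n_i$, $n=n_{\mathcal V}$ and $n_{\min}=\min_i n_i$. Counting each path once for each of its edges gives
\begin{equation}\label{eq:D2}
D=\sum_{(p,j)\in\mathcal E}n_{\anc p}\,n_{\des j}=\sum_j n_{\sanc j}\,n_{\des j}.
\end{equation}
When $n_{\min}\ge4$, we also use the reduced index
\begin{equation}\label{eq:m}
m=\sum_{a\to d}\dist(a,d)(n_a-3)(n_d-3)\;\ge\;(1-3/n_{\min})^2D .
\end{equation}

\subsection{System model}

We use the model of~\cite{NL}. For $0\le t<T$,
\[
x_+=Ax+Bu+w,\qquad y=Cx+v .
\]
Node $i$ has $n_i$ states, at least one input, and at least one output. The $(i,j)$ blocks of $A,B,C$ vanish unless $j\to i$. The vectors $x_0,(w_0,v_0),(w_1,v_1),\dots$ are independent centered Gaussians. Their covariances are $\Sigma_{\rm init}$ and $\left[\begin{smallmatrix}W&U^\tp\\U&V\end{smallmatrix}\right]$. The input $u^i_t$ is a function of the measurements and inputs at $\anc i$ before time $t$. The cost is
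\[
J=\ee\left(\sum_{t=0}^{T-1}\begin{bmatrix}x\\u\end{bmatrix}^\tp
\begin{bmatrix}Q&S\\S^\tp&R\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}
+x_T^\tp P_{\rm final}x_T\right).
\]
All matrices may vary with time. We write $J^*$ for the optimal cost and $J_{<\tau}$ for the part of $J$ incurred at times $t<\tau$.

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] $G$ is a multitree and is connected as an undirected graph.
\item[\textbf{(A2)}] Cost blocks vanish between nodes without a common descendant. Covariance blocks vanish between nodes without a common ancestor.
\item[\textbf{(A3)}] The cost and covariance matrices are positive semidefinite, and $R,V$ are positive definite.
\end{itemize}
Apart from connectedness, A1 and A2 are the assumptions of the same names in~\cite{NL}. Fix $G$, the dimensions and $T$. An \emph{instance} is a choice of matrices satisfying these assumptions. The instances form a convex set with nonempty interior in the linear space of data with the required sparsity and symmetry. ``Almost every'' refers to Lebesgue measure on that space.

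The \emph{purified measurements} $\bar y$ are the measurements that the plant would produce with $u=0$. Node $i$ can subtract the effect of the inputs at $\anc i$, so its information at time $t$ is equivalent to $\bar y^{\anc i}_{0:t-1}$. A \emph{linear strategy} makes $u^i_t$ a linear function of this vector.

\begin{lem}\label{lem:static}
The optimal controls are unique and linear. The quantities $J^*$ and $J^*_{<\tau}$ are ratios of polynomials in the data, with a denominator that vanishes at no instance.
\end{lem}
\begin{proof}
Linearity follows from partial nestedness~\cite{hochu}. The cost is strictly convex in $u$. Indeed, without noise, the first nonzero input costs $u^\tp Ru>0$ and all other terms are nonnegative. Since $V\succ0$, the covariance of $\bar y_{0:T-1}$ is nonsingular. So $J$ is a strictly convex quadratic in the coefficients of a linear strategy, and it depends polynomially on the data. Apply Cramer's rule.
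\end{proof}

\subsection{Model of computation}

There is one \emph{stage} for each time $0\le t<T$. It initially holds the matrices with index $t$. The first and last stages also hold $\Sigma_{\rm init}$ and $P_{\rm final}$ respectively.

\begin{defn}[algorithm and traffic]
For fixed $G$, dimensions and $T$, an \emph{algorithm} is a finite decision tree with three kinds of steps.
\begin{enumerate}
\item A stage applies $+,-,\times$ or $\div$ to numbers it holds or to real constants.
\item A stage tests the sign of a number it holds. All stages learn the outcome at no charge.
\item A stage copies one number to an adjacent stage.
\end{enumerate}
No instance may cause a division by zero. The \emph{traffic at cut $\tau$} is the number of copies made between stages $\tau-1$ and $\tau$, in either direction.
\end{defn}

Storage and arithmetic within a stage are free, and the steps may occur in any order. The model includes Riccati recursions, block elimination, and any bounded number of sweeps of a rational forward--backward iteration. The centralized LQG gains can be computed with traffic $n(n+1)$.

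\section{Main results and examples}\label{sec:main}

\begin{problem}[synthesis within a factor $\gamma\ge1$]\label{prob}
On every instance, perform one of the following tasks.
\begin{itemize}
\item \emph{Evaluation.} Some stage outputs a number in $[J^*,\gamma J^*]$.
\item \emph{Design.} Each stage $t$ outputs the time-$t$ matrices of a linear state-space controller, of any order and with zero initial state. The controller must obey the information constraints and have cost at most $\gamma J^*$.
\end{itemize}
An algorithm is \emph{exact} if $\gamma=1$.
\end{problem}

Computing the gains $K^{ij}_t$ and $L^j_t$ in Theorems~1 and~2 of~\cite{NL} is a case of exact design.

In the next two theorems, $T_0=O(nm^3)$ is an integer that depends only on $G$ and the $n_i$. Both theorems apply to either task.

\begin{thm}[Exact synthesis]\label{thm:exact}
Assume A1--A3 and $n_{\min}\ge4$. On almost every instance, an exact algorithm has traffic at least $m(m+1)/2$ at every cut $\tau$ with $T_0\le\tau\le T-T_0$.
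\end{thm}

\begin{thm}[Approximate synthesis]\label{thm:approx}
Assume A1--A3 and $n_{\min}\ge4$. Let $\gamma$ be finite and $T_0\le\tau\le T-T_0$. Any algorithm for Problem~\ref{prob} has traffic at least $\lfloor m/2\rfloor^2$ at cut $\tau$ on some instance.
\end{thm}

The factor $\gamma$ may depend arbitrarily on the graph, the dimensions and the horizon.

\begin{thm}[Matching algorithm]\label{thm:upper}
Under A1--A3, both tasks can be performed exactly in three sweeps, with traffic at every cut at most
\[
\tfrac12(D+1)(D+2)+D+\sum_j\bigl(n_{\anc j}^2+n_{\des j}^2\bigr).
\]
\end{thm}

\begin{cor}\label{cor}
Assume A1--A3, $n_{\min}\ge4$ and $T\ge2T_0$. The least worst-case traffic of an exact algorithm, at its busiest cut, is $\Theta(D^2)$. More precisely, it is at least $D^2/512$ and equals $\bigl(\tfrac12+O(1/n_{\min})\bigr)D^2$. The implied constants are absolute.
\end{cor}
\begin{proof}
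The lower bounds follow from Theorem~\ref{thm:exact} and~\eqref{eq:m}. If $j$ has a child, then $n_{\min}n_{\anc j}$ is at most the term of~\eqref{eq:D2} for an edge leaving $j$. Otherwise it is at most twice the sum of the terms for the edges entering $j$. Hence $\sum_jn_{\anc j}\le3D/n_{\min}$, and symmetrically for descendants. The last sum in Theorem~\ref{thm:upper} is therefore at most $18D^2/n_{\min}^2$. Finally, $D\ge n_{\min}^2$.
\end{proof}

Both lower bounds come from the following construction. Let $\ell_1,\dots,\ell_r$ be affine functions on $\mathbb R^m$. Declare each to be either \emph{hard}, or \emph{soft} with a weight $\lambda_i>0$. Suppose the hard functions have a common zero, and put
\[
J_{\rm LS}=\min\Bigl\{\sum_{i\text{ soft}}\lambda_i\ell_i(z)^2\;:\;\ell_i(z)=0\text{ for all hard }i\Bigr\}.
\]

\begin{thm}[Embedding]\label{thm:embed}
Assume A1 and $n_{\min}\ge4$. There are instances $I_\eps$, $0<\eps<1$, whose horizon consists of a preamble followed by $r$ blocks, with the following properties as $\eps\to0$.
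\begin{enumerate}
\item[(i)] The preamble and each block have length $O(nm)$, independent of the coefficients and weights. The data in block $i$ are polynomials in $\eps$, $1/\eps$, $\lambda_i$ and the coefficients of $\ell_i$. All other data are polynomials in $\eps$ and $1/\eps$.
\item[(ii)] $J^*(I_\eps)\to J_{\rm LS}$.
\item[(iii)] Given linear strategies for $I_\eps$ with bounded costs, there are $z_\eps\in\mathbb R^m$ such that $\ell_i(z_\eps)\to0$ for hard $i$, and block $i$ costs at least $\lambda_i\ell_i(z_\eps)^2-o(1)$ for soft $i$.
\end{enumerate}
These properties persist if idle time steps are added at either end.
\end{thm}

In these instances the subsystems have decoupled dynamics and independent noise. They interact only through the measurements and the cost.

\begin{ex}[Two players]
For $1\to2$ with $k$ states per node, $D=k^2$. The optimal traffic is $(\frac12+o(1))k^4$, against $O(k^2)$ in the centralized case. So the two-player problem matches the centralized one in its dependence on $T$, as shown in~\cite{LN}, but its traffic cannot match in the dependence on $k$.
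\end{ex}

\begin{ex}[Chain]
For a chain of $N$ four-state nodes, $m=(N^3-N)/6$ and the optimal traffic is $\Theta(N^6)$. At $N=20$, Theorem~\ref{thm:exact} requires $885{,}115$ numbers per cut, while centralized design uses $6{,}480$. A sweep that propagates one covariance or cost-to-go matrix of the global state for each node passes $O(N^3)$ numbers. A rational iteration of such sweeps needs $\Omega(N^3)$ of them to guarantee any approximation factor.
\end{ex}

\begin{ex}[Zigzag]
For $1\to2\leftarrow3\to4\leftarrow\cdots$ with four-state nodes, each sufficient statistic of~\cite{NL} has at most twelve components. With scalar inputs and outputs, the controller has $O(N)$ gain entries per time step. Computing them nevertheless takes traffic $\Theta(N^2)$, since $m=N-1$.
\end{ex}

\section{Proof preliminaries}\label{sec:pp}

\subsection{Proof outline}

\paragraph{Step 1: storage.} Suppose a Gaussian variable sits at node $a$, and each node on the path from $a$ to $d$ measures it far more precisely than its predecessor. Node $d$ can store a linear combination of these measurements. In doing so it commits to one coefficient for each edge of the path. This is the origin of the factor $\dist(a,d)$ in~\eqref{eq:D}.

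\paragraph{Step 2: interrogation.} Later, an intermediate node is asked to predict what was stored. Its error exposes a chosen combination of the coefficients. All measurements become more precise after each question, so questions can be asked repeatedly without altering the stored value.

\paragraph{Step 3: arithmetic.} Spare coordinates carry a partial sum around the graph. This allows the cost to penalize any affine function of all the coefficients.

\paragraph{Step 4: communication.} We put half of a least-squares problem on each side of the cut. The answer has a determinant in its denominator, which forces the traffic to be large.

\subsection{Registers, readings and cells}

We call the coordinates of the state \emph{registers}. Node $i$ has three \emph{scratch} registers $\rs_i,\rr_i,\rb_i$ and $n_i-3$ \emph{main} registers. In expressions such as $\dist(a,d)$ and $\anc d$, a register stands for its node.

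A register $a$ holds a \emph{seed} $\xi^a$, which is its value in the uncontrolled plant, plus a \emph{deposit}, which is the effect of the inputs. The initial seeds are independent standard Gaussians. A register keeps its value except under two operations. \emph{Writing} adds the first input of its node to it. \emph{Redrawing} replaces its content by a fresh standard Gaussian seed.

A \emph{program} is a list of $\bar k$ instructions. Put
\[
\sigma_k=\eps^{2k},\qquad \beta_k=\eps^{2k-1},\qquad \mu=\eps^{-2\bar k}.
\]
Instruction $k$ occupies $n+2$ time steps. Any redrawing takes place in the first step, and any writing or testing in the last. In between, unless stated otherwise, each node $i$ obtains the \emph{reading}
\begin{equation}\label{eq:reading}
y^{i,a}_k=\mu^{\dist(a,i)}\xi^a+\sigma_kv^{i,a}_k
\end{equation}
of every register $a$ at $\anc i$, one reading per step. The $v^{i,a}_k$ are independent standard Gaussians. Readings are purified measurements: the actual output has $x^a$ in place of $\xi^a$. Unused outputs are unit white noise and count as readings containing no seed.

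Every time step carries the cost $\eps\mu^{-2N}|u|^2$, and $P_{\rm final}=0$. An \emph{idle} step has no other cost, changes no register, and outputs only noise.

Under a linear strategy, the deposit of $d$ is a unique linear combination of readings taken at $\anc d$.

\begin{defn}[cell]
A \emph{cell} is a triple $(p,d,a)$ consisting of a node $p$, a register $d$ at $\sdes p$, and a register $a$ at $\anc p$. It \emph{belongs} to the first edge of the path from $p$ to $d$. To define its \emph{value} $[p,d,a]$, keep only those terms of the deposit of $d$ that are readings taken at $\sdes p$. Take the coefficient of the current seed of $a$ in their sum, and divide it by $\mu^{\dist(a,d)}$. A cell is \emph{main} if $a$ and $d$ are both main.
\end{defn}

There are exactly $m$ main cells. The value of a cell is a deterministic number. It changes only when $d$ is written or when $a$ or $d$ is redrawn.

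\subsection{Instructions}

There are five kinds of instruction.
\begin{enumerate}
\item $\textsc{Write}(d)$ writes register $d$.

\item $\textsc{Merge}(p,p',j)$ applies to distinct edges $(p,j)$ and $(p',j)$. It redraws $\rb_p$ and $\rb_{p'}$. Node $j$'s two readings of them are replaced by the single reading $\mu(\xi^{\rb_p}+\xi^{\rb_{p'}})+\sigma_kv$. Then $\rb_j$ is written. No other reading at $j$ contains the new seeds, so every linear strategy satisfies
\begin{equation}\label{eq:merge}
[p,\rb_j,\rb_p]=[p',\rb_j,\rb_{p'}].
\end{equation}

\item $\textsc{Series}(p,j,l)$ applies to edges $(p,j)$ and $(j,l)$. It redraws $\rb_p$, omits node $j$'s reading of it, and writes $\rb_l$. No reading at $j$ contains the new seed, so every linear strategy satisfies
\begin{equation}\label{eq:series}
[p,\rb_l,\rb_p]=[j,\rb_l,\rb_p].
\end{equation}

\item $\textsc{Compare}(p,j,j')$ applies to distinct edges $(p,j)$ and $(p,j')$. It charges
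\[
\eps^{-1}\beta_k^{-2}\bigl((\mu^{-1}x^{\rb_j}-u^p)^2+(\mu^{-1}x^{\rb_{j'}}-u^p)^2\bigr).
\]
Its \emph{residual} is $\rho=[p,\rb_j,\rb_p]-[p,\rb_{j'},\rb_p]$. Here and in~\eqref{eq:test}, $u^i$ is the first input of node $i$.

\item $\textsc{Test}(p,f,c,h)$ has a weight $\lambda$. The vector $f\ne0$ is supported on registers lying along one directed path in $\sdes p$. Let $d_*$ be the last node of its support. The vector $c$ is supported on registers at $\anc p$ and has a distinguished entry $c_\pi=1$. The scalar $h$ is zero unless $c=\mathbf e_{\rs_p}$. The readings of node $p$ are replaced by
\begin{equation}\label{eq:blind}
y^{p,a}_k=\mu^{\dist(a,p)}\xi^a+\beta_kc_a\zeta+\sigma_kv^{p,a}_k,\qquad v^{p,\pi}_k:=0,
\end{equation}
where $\zeta$ is a fresh standard Gaussian. They are delivered in the equivalent form $y^{p,\pi}_k$ and $y^{p,a}_k-c_ay^{p,\pi}_k$ for $a\ne\pi$, whose noises are independent and nondegenerate. With $\mathcal H=d_*^{\uparrow}\setminus\sdes p$, the test charges $\lambda\beta_k^{-2}\Phi^2$, where
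\begin{equation}\label{eq:test}
\Phi=\sum_df_d\,\mu^{-\dist(p,d)}x^d-h\,x^{\rs_p}-\sum_{i\in\mathcal H}u^i .
\end{equation}
Its \emph{residual} is $\rho=\sum_{d,a}f_dc_a[p,d,a]-h$.
\end{enumerate}
Each square in the cost involves only nodes with a common descendant, and all covariances are diagonal. So every program defines an instance satisfying A2 and A3.

In the next two lemmas, implied constants depend on the program and on any prescribed values. They do not depend on $\eps$, on the weights, or otherwise on the strategy.

\begin{lem}\label{lem:sound}
For small $\eps$ and every linear strategy, a \textsc{Test} costs at least $(1-O(\eps^2))\lambda\rho^2$ in expectation, and a \textsc{Compare} costs at least $\rho^2/\eps$.
\end{lem}
\begin{proof}See Appendix~\ref{app:sound}.\end{proof}

Call the deposit of $d$ \emph{plain} if it is a sum of terms $\omega\mu^{\dist(i,d)}y$, where $y$ is a reading at a node $i\in\anc d$, the scalar $\omega$ is independent of $\eps$, and no seed in $y$ has since been redrawn.

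\begin{lem}\label{lem:complete}
The following can be achieved by linear controls of size $O(\mu^N)$.
\begin{enumerate}
\item[(a)] $\textsc{Write}(d)$ can give all cells $(\cdot,d,\cdot)$ any prescribed values independent of $\eps$. The deposit is plain, and involves the seed of $a$ only if some $[\cdot,d,a]$ is nonzero. \textsc{Merge} and \textsc{Series} can give their two cells any common value independent of $\eps$, with a plain deposit.
\item[(b)] If the registers in the support of $f$ have plain deposits, a \textsc{Test} costs at most $\lambda(|\rho|+O(\eps))^2$.
\item[(c)] Suppose $\rb_j$ and $\rb_{j'}$ have just been written as in (a), with equal values in the compared cells and zero in their other cells. Then \textsc{Compare} costs $O(\eps)$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:complete}.\end{proof}

\subsection{A two-party bound}

Fixing a leaf of an algorithm and deleting the sign tests on the path to it leaves a \emph{straight-line computation}. The stages on the two sides of a cut act as two parties.

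\begin{lem}\label{lem:pole}
Two parties hold vectors $\alpha$ and $\alpha'$ respectively, and both hold $\eps$. Suppose a straight-line computation exchanges $s$ numbers and never divides by the zero rational function. Suppose it computes $\PP/\QQ$, where $\PP,\QQ\in\mathbb C[\eps,\alpha,\alpha']$ are coprime and $\QQ_0=\QQ|_{\eps=0}$ is not the zero polynomial. If $q$ divides $\QQ_0$, then at some complex point with $q\ne0$,
\[
\operatorname{rank}\frac{\partial^2\log q}{\partial\alpha\,\partial\alpha'}\le s .
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:pole}.\end{proof}

We will take $q=\det M$, where $M=X+Y+M_0$, the parties hold $X$ and $Y$, and $M_0$ is constant. The mixed Hessian is then the bilinear form
\begin{equation}\label{eq:hess}
(\dot X,\dot Y)\mapsto-\tr(M^{-1}\dot XM^{-1}\dot Y).
\end{equation}
For every invertible $M$, this form is nondegenerate on the space of all square matrices. For invertible symmetric $M$, it is also nondegenerate on the symmetric matrices.

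\section{Proof of main results}\label{sec:proof}

\subsection{The embedding: proof of Theorem~\ref{thm:embed}}

The preamble writes every main register once. Main registers are never written again or redrawn, so the main cells keep a fixed vector of values $z\in\mathbb R^m$.

The \emph{token} of an edge $(p,j)$ is the cell $(p,\rs_j,\rs_p)$. We build three routines that manipulate tokens. All their tests have weight $1/\eps$.

\paragraph{Starting with $h$.} On the edge $(p,j)$, execute
\[
\textsc{Write}(\rs_j),\qquad \textsc{Test}(p,\mathbf e_{\rs_j},\mathbf e_{\rs_p},h).
\]
The token then equals $h$ plus the residual.

\paragraph{Adding $\kappa$ times a cell.} Let $(p,d,a)$ belong to $(p,j)$, where each of $a,d$ is a main register or a $\rb$ register. Execute, in order,
\begin{gather*}
\textsc{Write}(\rr_j),\qquad
\textsc{Test}(p,\ \mathbf e_{\rr_j}-\mathbf e_{\rs_j}-\mathbf e_d,\ \mathbf e_a,\ 0),\\
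\textsc{Test}(p,\ \mathbf e_{\rr_j}-\mathbf e_{\rs_j},\ \mathbf e_{\rs_p}-\kappa\mathbf e_a,\ 0),\\
\textsc{Write}(\rs_j),\qquad
\textsc{Test}(p,\ \mathbf e_{\rs_j}-\mathbf e_{\rr_j},\ \mathbf e_{\rs_p},\ 0).
\end{gather*}
In the second test, $\pi=\rs_p$. If the three residuals are $\rho_1,\rho_2,\rho_3$, then
\[
\text{new token}=\text{old token}+\kappa[p,d,a]+\kappa\rho_1+\rho_2+\rho_3 .
\]
Suppose the token is the only nonzero cell of $\rs_j$. Then all three residuals can be made zero while preserving this property. To do so, set $[p,\rr_j,a]=[p,d,a]$, set $[p,\rr_j,\rs_p]$ to the intended new token, and set the other cells of $\rr_j$ to zero.

\paragraph{Moving to an adjacent edge.} Let the distinct edges $e,e'$ share a node. If they have the same head, use \textsc{Merge}. If they are consecutive, in either order, use \textsc{Series}. If they have the same tail, write the two $\rb$ registers at their heads and use \textsc{Compare}.

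In each case we obtain a cell on $e$ and a cell on $e'$. Their values agree, exactly by~\eqref{eq:merge} or~\eqref{eq:series}, or up to the residual of \textsc{Compare}. No token has changed. Now add $-1$ times the first cell to the token of $e$, and test that token against zero. Then start the token of $e'$ with $0$, and add the second cell to it. These operations write only $\rs$ and $\rr$ registers, so they leave the two cells intact. The token of $e'$ now equals the former token of $e$, up to a fixed linear combination of residuals.

\paragraph{Blocks.} Since $G$ is connected, there is a sequence of at most $2|\mathcal E|\le2m$ edges that contains every edge, in which successive edges are distinct and share a node. Block $i$ starts the token of the first edge with the constant term of $\ell_i$, and moves it along this sequence. On its first visit to an edge, it adds each main cell of that edge with the coefficient that the cell has in $\ell_i$. The block ends by testing the token against zero. This last test has weight $1/\eps$ if $\ell_i$ is hard and weight $\lambda_i$ if it is soft. Each block has $O(m)$ instructions, as does the preamble. This gives (i).

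\paragraph{Lower estimate.} Take linear strategies with bounded costs, and let $z_\eps$ be their main cells. By Lemma~\ref{lem:sound}, all residuals are $O(\sqrt\eps)$, except those of the final tests of soft blocks, which are bounded. The final token in block $i$ is therefore $\ell_i(z_\eps)+O(\sqrt\eps)$. Applying Lemma~\ref{lem:sound} to the final tests gives (iii).

\paragraph{Upper estimate.} Write a minimizer of the least-squares problem into the main cells. Choose all later cell values so that the residuals inside the routines vanish, and give every unneeded cell the value zero. This is possible by Lemma~\ref{lem:complete}(a).

Every deposit is plain whenever its register is in the support of a tested $f$. Indeed, deposits in main and $\rs$ registers involve only seeds that are never redrawn. No redrawing occurs between the writing of an $\rr$ or $\rb$ register and the tests that use it. By Lemma~\ref{lem:complete}, each \textsc{Compare} and each test of weight $1/\eps$ costs $O(\eps)$. So does the input penalty. The remaining tests cost at most $J_{\rm LS}+O(\eps)$ in total. Hence $\limsup J^*(I_\eps)\le J_{\rm LS}$.

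We may now apply (iii) to the optimal strategies. The hard equations are linear and consistent, so $z_\eps$ is within $o(1)$ of their solution set. Thus $\liminf J^*(I_\eps)\ge J_{\rm LS}$, which proves (ii). Idle steps affect none of these arguments.\qed

\subsection{Exact synthesis: proof of Theorem~\ref{thm:exact}}

Fix a cut $\tau$. For evaluation, let $g$ be the output. For design, let $g$ be the cost $J_{<\tau}$ of the controller produced. The stages before $\tau$ can compute this number by propagating the closed-loop covariance, with no further traffic at the cut.

Use Theorem~\ref{thm:embed} with the following soft functions. The first group consists of $z_a+z_b$ for $a\le b$, with weights $\alpha_{ab}>0$. The second group consists of the same functions with weights $\alpha'_{ab}>0$, together with $z_1-1$ with weight one. Add idle steps so that the first group ends at time $\tau-1$ and the horizon is $T$. This is possible for a suitable $T_0=O(nm^3)$, which we take large enough for the next subsection as well.

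Put $X=\sum_{a\le b}\alpha_{ab}(\mathbf e_a+\mathbf e_b)(\mathbf e_a+\mathbf e_b)^\tp$, and define $Y$ from $\alpha'$ in the same way. These maps are linear isomorphisms onto the symmetric matrices. With $M=X+Y+\mathbf e_1\mathbf e_1^\tp$, the unique minimizer is $z^*=M^{-1}\mathbf e_1$. We claim that
\begin{equation}\label{eq:limits}
J^*(I_\eps)\to1-\mathbf e_1^\tp M^{-1}\mathbf e_1,\qquad
J^*_{<\tau}(I_\eps)\to\mathbf e_1^\tp M^{-1}XM^{-1}\mathbf e_1 .
\end{equation}
The first limit is (ii). By (ii), (iii) and strict convexity, $z_\eps\to z^*$. By (iii), the cost on each side of the cut is asymptotically at least the value of its group at $z^*$. These two values sum to $J_{\rm LS}$, which gives the second limit.

The instances reaching a given leaf form a semialgebraic set. So almost every instance reaches a leaf whose set has nonempty interior. Fix such a leaf and an instance $I'$ that reaches it. Its straight-line computation agrees with $J^*$, or with $J^*_{<\tau}$, on an open set. It therefore computes the rational function of Lemma~\ref{lem:static}.

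This computation might divide by zero on the family $I_\eps$, so we run it on $(1-\theta)I_\eps+\theta I'$. It is defined at $\theta=1$. Every divisor is thus a nonzero rational function of $(\theta,\eps,\alpha,\alpha')$, and remains so after substituting $\theta=\eps^L$ for large $L$. The denominator in Lemma~\ref{lem:static} does not vanish at $\theta=0$. Hence, for large $L$, the substitution preserves the limits~\eqref{eq:limits} for generic positive weights.

By (i), the stages before the cut can form their data from $(\eps,\alpha)$, and the other stages from $(\eps,\alpha')$. We obtain a two-party computation of some $\PP/\QQ$, written in lowest terms. Its limit is generically finite, so $\QQ_0\ne0$, and $\PP_0/\QQ_0$ equals the relevant expression in~\eqref{eq:limits}.

Those expressions have denominators $\det M$ and $(\det M)^2$. Their numerators are $\det M-(\adj M)_{11}$ and $(\adj M\,X\adj M)_{11}$. Neither numerator vanishes at the singular point $M=\operatorname{diag}(0,1,\dots,1)$, $X=I$. The determinant of a generic symmetric matrix is irreducible, so $\det M$ divides $\QQ_0$. Lemma~\ref{lem:pole} and~\eqref{eq:hess} show that the leaf has traffic at least $m(m+1)/2$ at $\tau$. The choice of leaf did not depend on $\tau$.\qed

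\subsection{Approximate synthesis: proof of Theorem~\ref{thm:approx}}

Let $k=\lfloor m/2\rfloor$, which we may assume is positive. Let $z',z''\in\mathbb R^k$ be disjoint subvectors of $z$, and let $X,Y$ be real $k\times k$ matrices with $M=X+Y$ invertible. Before the cut, place the entries of $z''-Xz'$ as hard functions, and $z'_1$ as a soft function of weight one. After the cut, place the entries of $z''+Yz'-\mathbf e_1$ as hard functions. Then
\[
J_{\rm LS}=\bigl((M^{-1})_{11}\bigr)^2 .
\]
Define $g$ as in the previous subsection. The only soft block lies before the cut. For either task, (ii) and (iii) therefore give
\begin{equation}\label{eq:sandwich}
J_{\rm LS}\le\liminf_{\eps\to0}g\le\limsup_{\eps\to0}g\le\gamma J_{\rm LS}.
\end{equation}

For fixed $(X,Y)$, all sufficiently small $\eps$ lead to the same leaf, since a rational function of $\eps$ eventually has constant sign. This assigns to each leaf a semialgebraic set of pairs $(X,Y)$. Keep the leaves whose sets have nonempty interior. The union of their sets is dense.

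Each retained leaf computes a rational function $\PP/\QQ$ of $(\eps,X,Y)$, written in lowest terms. The upper bound in~\eqref{eq:sandwich} gives $\QQ_0\neq0$. The lower bound gives $\PP_0/\QQ_0\ge J_{\rm LS}$ on the leaf's set, wherever $\QQ_0$ is nonzero.

Suppose that $\det M$ divides none of these finitely many $\QQ_0$. The hypersurface $\det M=0$ is irreducible, and its real points are Zariski dense in it. So it has a real point at which $(\adj M)_{11}$ and every $\QQ_0$ are nonzero. Near this point every $\PP_0/\QQ_0$ is bounded, while $J_{\rm LS}$ tends to infinity. This contradicts density.

Hence $\det M$ divides $\QQ_0$ for some retained leaf. By Lemma~\ref{lem:pole} and~\eqref{eq:hess}, that leaf has traffic at least $k^2$.\qed

\subsection{The algorithm: proof of Theorem~\ref{thm:upper}}

Let $\Sigma^j_t$ be the prediction error covariance of the Kalman filter for the subsystem $\anc j$. Let $P^j_t$ and $\Gamma^j_t$ be the LQR cost-to-go matrix and gain obtained by restricting the dynamics and cost to $\des j$. These satisfy ordinary uncoupled Riccati recursions.

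\begin{lem}\label{lem:reduce}
There are polynomials $\varphi_t$ of degree at most two and affine maps $\psi_t$ such that
\[
J^*=\min_{K_0,\dots,K_{T-1}}\sum_t\varphi_t(Z_t,K_t),\qquad
Z_0=0,\quad Z_{t+1}=\psi_t(Z_t,K_t)\in\mathbb R^D .
\]
Their coefficients are rational functions of the data of stage $t$ and the matrices $\Sigma^j_t,P^j_{t+1}$. The same quantities, together with $(Z_t,K_t)$ along any minimizer, rationally determine the time-$t$ matrices of an optimal controller.
\end{lem}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

The first sweep passes the $\Sigma^j_t$ forward.

The second sweep passes backward the $P^j_t$ and a quadratic polynomial $\mathcal W_t$ in $Z_t$, which equals the optimal cost-to-go at every reachable $Z_t$. Start from $\mathcal W_T=0$. For reachable $Z_t$, the quadratic $\varphi_t+\mathcal W_{t+1}\circ\psi_t$ is bounded below in $K_t$, because the total cost is at least $J^*$. A minimizer is therefore minus the pseudoinverse of its Hessian in $K_t$, applied to its gradient at $K_t=0$. This expression is affine in $Z_t$, and substituting it defines $\mathcal W_t$. A pseudoinverse needs only arithmetic and sign tests. The polynomial $\mathcal W_t$ has $(D+1)(D+2)/2$ coefficients, and $J^*=\mathcal W_0(0)$.

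The third sweep passes $Z_t$ forward and outputs the controller.\qed

\section{Concluding remarks}\label{sec:end}

The sufficient statistics of~\cite{NL} keep an optimal controller on a multitree small. The recursion that designs it is governed by a different quantity, which counts every ancestor--descendant pair once for each edge between them. The design effort is linear in the horizon, as in centralized control. However, for $n_{\min}\ge4$ and long horizons, no exact rational algorithm has traffic of smaller order than a $D\times D$ Riccati recursion.

Several restrictions remain.
\begin{enumerate}
\item The bounds count numbers moved between stages. They are not running-time bounds for a machine with free random access to all the data.
\item The instances in Theorem~\ref{thm:approx} are badly conditioned. Iterative methods may approximate well-conditioned problems with much less traffic. Theorem~\ref{thm:exact} does cover almost every well-conditioned instance, but only for exact answers.
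\item The lower bounds do not cover time-invariant data, nodes with fewer than four states, or algorithms that extract roots or round their operands.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:sound}}\label{app:sound}

Consider a \textsc{Test} at instruction $k$. The variable $\Phi$ is a linear function of independent standard Gaussians, namely the seeds and the normalized measurement noises. If shifting these variables by a vector $\varsigma$ changes $\Phi$ by $\phi$, then Cauchy--Schwarz gives $\ee\Phi^2\ge\phi^2/|\varsigma|^2$.

Choose the shift as follows. Increase the current seed of each register $a$ at $\anc p$ by $\beta_kc_a\mu^{-\dist(a,p)}$, and decrease $\zeta$ by one. This leaves the readings~\eqref{eq:blind} unchanged. Adjust the other noises at $\anc p$, up to instruction $k$, so that all other readings there are unchanged too.

The seeds move by $O(\eps)$. At a node $i\in\anc p$ and an instruction $k'\le k$, the normalized noises move by $O(\beta_k\mu^{-\dist(i,p)}/\sigma_{k'})$. This is $O(\eps)$ if $k'<k$, and also if $k'=k$ and $i\ne p$. Thus $|\varsigma|^2=1+O(\eps^2)$.

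Every node of $\mathcal H$ either lies in $\anc p$ or is incomparable with $p$. In the second case it shares the descendant $d_*$ with $p$, so it shares no ancestor with $p$. In both cases the readings at its ancestors are unchanged, and so is its input. The deposit of $\rs_p$ is unchanged as well.

A register $d$ in the support of $f$ therefore changes only through readings at $\sdes p$, whose noises were not shifted. By the definition of a cell, it changes by
\[
\sum_a\beta_kc_a\mu^{-\dist(a,p)}\mu^{\dist(a,d)}[p,d,a]
=\beta_k\mu^{\dist(p,d)}\sum_ac_a[p,d,a].
\]
The term $hx^{\rs_p}$ changes by $h\beta_k$. Hence $\phi=\beta_k\rho$, which proves the first claim.

For \textsc{Compare}, the charge is at least $\frac12\eps^{-1}\beta_k^{-2}\Phi^2$, where now $\Phi=\mu^{-1}(x^{\rb_j}-x^{\rb_{j'}})$. This variable does not depend on the readings of instruction $k$. Use the same shift with $c=\mathbf e_{\rb_p}$, adjusting only the noises of earlier instructions. Then $|\varsigma|=O(\eps)$ and $\phi=\beta_k\rho$, which proves the second claim.\qed

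\section{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

(a) The node of $d$ knows the old deposit, so it can replace it by any combination of readings at $\anc d$. Let $\theta(p,a)$ be the prescribed value of $[p,d,a]$, and put $\theta(i,a)=0$ when $i$ is the node of $d$. Use the deposit
\[
\sum_a\sum_i\bigl(\theta(i^-,a)-\theta(i,a)\bigr)\mu^{\dist(i,d)}y^{i,a}_k .
\]
Here $i$ runs over the path from $a$ to $d$, excluding its first node, and $i^-$ is the predecessor of $i$. Summing over the nodes after $p$ telescopes to $[p,d,a]=\theta(p,a)$.

To obtain the common value $\theta$ in \textsc{Merge}, deposit $\theta$ times the combined reading. In \textsc{Series}, deposit $\theta y^{l,\rb_p}_k$.

(b) We assign parts of $\Phi$ to the nodes of $\mathcal H$, which cancel them with their inputs. Fix $d$ in the support of $f$ and put $l=\dist(p,d)\ge1$. The seed of $d$ contributes $O(\mu^{-1})$. Consider a term $\omega\mu^{\dist(i,d)}y$ of its deposit. If $i\in\mathcal H$, node $i$ cancels its contribution exactly.

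Otherwise $i\in\sdes p$, so $\dist(i,d)<l$. The noise in $y$ then contributes $O(\mu^{-1})$, and each seed in $y$ contributes
\[
f_d\,\omega\,\mu^{\dist(a,d)-l}\xi^a .
\]
If $\dist(a,d)<l$, this is $O(\mu^{-1})$. If not, let $q$ be the node on the path from $a$ to $d$ at distance $l$ from $d$. Then $q\in\mathcal H$, and $q$ adds $f_d\omega y^{q,a}_k$ to its input. If $q\neq p$, the remainder is $O(\sigma_k)$. If $q=p$, the remainder is $-f_d\omega c_a\beta_k\zeta+O(\sigma_k)$. The case $q=p$ occurs exactly when $a$ is at $\anc p$, and the corresponding scalars $\omega$ sum to $[p,d,a]$.

Finally, node $p$ adds to its input $-h$ times the sum of $y^{p,\rs_p}_k$ and the deposit of $\rs_p$. This leaves $h\beta_k\zeta$. Since $\mu^{-1}\le\sigma_k=\eps\beta_k$, we obtain
\[
\Phi=-\rho\beta_k\zeta+O(\eps\beta_k).
\]

(c) If the common value is $\theta$, then both $\mu^{-1}x^{\rb_j}$ and $\mu^{-1}x^{\rb_{j'}}$ equal $\theta\xi^{\rb_p}+O(\mu^{-1})$. The input $u^p=\theta y^{p,\rb_p}_k$ leaves errors of size $O(\eps\beta_k)$.

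All distances are less than $N$, so all the inputs used are $O(\mu^N)$.\qed

\section{Proof of Lemma~\ref{lem:pole}}\label{app:pole}

Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $\eps$. We use two classical facts.
\begin{itemize}
\item \emph{Rosenlicht's lemma}~\cite{rosenlicht}. Let $\mathcal A,\mathcal A'$ be irreducible varieties over an algebraically closed field. Every regular function without zeros on $\mathcal A\times\mathcal A'$ is the product of a regular function on $\mathcal A$ and one on $\mathcal A'$.
\item \emph{Specialization}~\cite[Ch.~II, \S8]{mumford}. Take an irreducible closed subset of affine space over $\mathbb K$, of dimension $d$. Set $\eps=0$ in those of its points that contain no negative powers of $\eps$. The result is a closed complex algebraic set, possibly empty, all of whose components have dimension $d$.
\end{itemize}

Choose a complex point $(\alpha_0,\alpha'_0)$ at which $\QQ_0\ne0$ and at which the computation, run over $\mathbb K$, does not divide by zero. A generic point will do. Record the messages. Let the parties send $s_1$ and $s_2$ of them, so that $s_1+s_2=s$.

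Feed the first party the recorded messages of the second. Consider the inputs $\alpha$ over $\mathbb K$ on which it avoids division by zero and sends its own recorded messages. This set is defined by $s_1$ equations inside a Zariski open set. Let $\mathcal A$ be an irreducible component through $\alpha_0$. It has codimension at most $s_1$. Define $\mathcal A'$ in the same way for the second party.

On $\mathcal A\times\mathcal A'$ the joint computation reproduces the recorded messages and never divides by zero. So $\PP/\QQ$, as a function on the ambient space, is regular at every point of this product. By Gauss's lemma, $\PP$ and $\QQ$ remain coprime over $\mathbb K$. Hence $\QQ$ has no zero on $\mathcal A\times\mathcal A'$. Rosenlicht's lemma gives
\begin{equation}\label{eq:rankone}
\QQ(\alpha,\alpha')\,\QQ(\alpha_0,\alpha_0')=\QQ(\alpha,\alpha_0')\,\QQ(\alpha_0,\alpha')
\end{equation}
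there, and therefore on the product of the closures.

Specialize the two closures, and take irreducible components $\mathcal B\ni\alpha_0$ and $\mathcal B'\ni\alpha_0'$. Their codimensions are at most $s_1$ and $s_2$, and $\QQ_0$ satisfies~\eqref{eq:rankone} on $\mathcal B\times\mathcal B'$. Remove the zeros of $\QQ_0(\cdot,\alpha_0')$ from $\mathcal B$ and the zeros of $\QQ_0(\alpha_0,\cdot)$ from $\mathcal B'$. Both sets remain nonempty. On their product $\QQ_0$ has no zero, so neither does $q$.

A second use of Rosenlicht's lemma gives $q=q_1(\alpha)q_2(\alpha')$ on this product. At a pair of smooth points, the mixed Hessian of $\log q$ therefore vanishes on the product of the two tangent spaces. A bilinear form that vanishes on a product of subspaces of codimensions at most $s_1$ and $s_2$ has rank at most $s_1+s_2$.\qed

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Assumptions A1 and A2 imply the following independence property.
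\begin{itemize}
\item[(I)] If $j$ and $k$ are incomparable and have a common descendant, then the variables at $\anc j$ are independent of those at $\anc k$.
\end{itemize}
Let $\Pi^j_t$ be the orthogonal projection of random variables onto the span of $\bar y^{\anc j}_{0:t-1}$. Put $\Delta^j_t=\Pi^j_t-\sum_p\Pi^p_t$, where sums over $p$ run over the parents of $j$. By (I) and induction, the operators $\Delta^j_t$ for $j\in\anc k$ are mutually orthogonal projections with sum $\Pi^k_t$. For a linear strategy, define
\[
e^j=(I-\Pi^j)x^{\anc j},\quad \nu^j=(I-\Pi^j)y^{\anc j},\quad
\delta^j=\Delta^jx^{\sanc j},\quad \eta^j=\Delta^jx^{\des j}.
\]
The first two are the error and innovation of the Kalman filter for $\anc j$. The $\anc p$ block of $\delta^j$ is $e^p-(e^j)^{\anc p}$. So $e^j,\nu^j,\delta^j$ do not depend on the strategy. Their covariances are $\Sigma^j$, the innovation covariance $\Omega^j\succ0$, and
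\[
\Lambda^j=\operatorname{diag}_p(\Sigma^p)-(\Sigma^j)^{\sanc j,\sanc j}.
\]

\paragraph{Form of the optimal controls.} We first show that, for some matrices $K^j_t$,
\begin{equation}\label{eq:form}
\Delta^ju^{\des j}=\Gamma^j\eta^j+K^j\delta^j .
\end{equation}
This refines~\cite[Theorem~1]{NL} by identifying one block of the gain.

Fix $j,t$ and write $\Delta=\Delta^j_t$. The cost is the sum of the costs of the trajectories $\Delta(x,u)$ and $(I-\Delta)(x,u)$. We may add elements of the range of $\Delta$ to $u^{\des j}_{t:T-1}$, and this changes only the first trajectory. From time $t$ on, that trajectory obeys the dynamics without noise.

Its $\des j$ part is coupled, by dynamics or cost, only to nodes sharing a descendant with $j$. By (I), the trajectory vanishes at such nodes outside $\fun j$. So $\Delta u^{\des j}_{t:T-1}$ solves, sample by sample, an LQ problem with initial state $\eta^j_t$ and the known exogenous signal $\Delta(x_s,u_s)^{\sanc j}$, $s\ge t$. Its first input is $\Gamma^j_t\eta^j_t$ plus a linear function of that signal.

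For each parent $p$, the vector $(x_s,u_s)^{\anc p}$ is linear in $x^{\anc p}_t$, the information of $p$ at time $t$, and the noise from time $t$ on. The projection $\Delta$ annihilates the last two. The exogenous signal is therefore linear in $\delta^j_t$, which proves~\eqref{eq:form}.

Conversely, for any $K_t=(K^j_t)_j$, the rule
\begin{equation}\label{eq:rule}
u^i=\sum_{j\in\anc i}(\Gamma^j\eta^j+K^j\delta^j)^i
\end{equation}
recursively defines a linear strategy satisfying~\eqref{eq:form}. So $J^*$ is the minimum of the cost over $K$. Put
\[
Z^j=\ee\,\eta^j(\delta^j)^\tp,\qquad \Xi^j=\ee\,\eta^j(\eta^j)^\tp .
\]
Both vanish at time zero. By~\eqref{eq:D2}, the collection $Z=(Z^j)_j$ has $D$ entries.

\paragraph{Estimator gains.} Let $L^j=\ee[x_+(\nu^j)^\tp](\Omega^j)^{-1}$. Its rows at $\anc j$ form the Kalman gain. Its rows at nodes to which (I) applies are zero. We claim that its rows at $\sdes j$ are affine in $(Z,K)$.

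Since $\nu^j=C^{\anc j,\anc j}e^j+v^{\anc j}$, it suffices to examine $\ee\,x^k(e^j)^\tp$ and $\ee\,u^k(e^j)^\tp$ for nodes $k$ that share a descendant with $j$. Unless $k\in\sdes j$, these are zero or blocks of $\Sigma^j$. For $k\in\sdes j$, write $x^k=(e^k)^k+\sum_{i\in\anc k}(\eta^i)^k$. For $i\in\anc k$, the vector $\Delta^ie^j$ equals $(\delta^i)^{\anc j}$ if $i\in\sdes j$, and is zero otherwise. Hence
\begin{align*}
\ee\,x^k(e^j)^\tp&=(\Sigma^k)^{k,\anc j}+\sum_{i\in\sdes j\cap\anc k}(Z^i)^{k,\anc j},\\
\ee\,u^k(e^j)^\tp&=\sum_{i\in\sdes j\cap\anc k}(\Gamma^iZ^i+K^i\Lambda^i)^{k,\anc j}.
\end{align*}
This proves the claim.

\paragraph{State recursion.} Fix $j$, and put
\[
F=A^{\des j,\des j}+B^{\des j,\des j}\Gamma^j,\qquad
H=A^{\des j,\sanc j}+B^{\des j,\des j}K^j .
\]
Write $L_\downarrow$ and $L_\uparrow$ for the rows of a gain at $\des j$ and $\sanc j$ respectively. Since $\Pi^j_+-\Pi^j$ projects onto the span of $\nu^j$,
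\begin{equation}\label{eq:update}
\begin{bmatrix}\eta^j_+\\\delta^j_+\end{bmatrix}
+\sum_p\begin{bmatrix}L^p_\downarrow\\L^p_\uparrow\end{bmatrix}\nu^p
=\begin{bmatrix}F\eta^j+H\delta^j\\A^{\sanc j,\sanc j}\delta^j\end{bmatrix}
+\begin{bmatrix}L^j_\downarrow\\L^j_\uparrow\end{bmatrix}\nu^j .
\end{equation}
On each side the terms are mutually orthogonal. Taking covariances gives
\begin{align}
Z^j_+={}&(FZ^j+H\Lambda^j)(A^{\sanc j,\sanc j})^\tp
+L^j_\downarrow\Omega^j(L^j_\uparrow)^\tp-\sum_pL^p_\downarrow\Omega^p(L^p_\uparrow)^\tp,\label{eq:Z}\\
\Xi^j_+-F\Xi^jF^\tp={}&FZ^jH^\tp+H(Z^j)^\tp F^\tp+H\Lambda^jH^\tp\notag\\
&+L^j_\downarrow\Omega^j(L^j_\downarrow)^\tp-\sum_pL^p_\downarrow\Omega^p(L^p_\downarrow)^\tp.\label{eq:Xi}
\end{align}
The matrices $L_\uparrow$ do not depend on $(Z,K)$. So~\eqref{eq:Z} is affine in $(Z,K)$ and defines $\psi_t$. The right side of~\eqref{eq:Xi} has degree at most two.

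\paragraph{Cost.} By A2 and (I), only pairs $k\to k'$ contribute to the expected stage cost. Decompose the term for such a pair using the projections $\Delta^j$, $j\in(k')^{\uparrow}$, and $I-\Pi^{k'}$. The last projection gives a constant determined by $\Sigma^{k'}$.

Now collect the terms for a fixed $j$. Incomparable nodes within $\des j$ have zero cost blocks. We therefore obtain the full $\des j$ block of the cost, evaluated at $(\eta^j,\Gamma^j\eta^j+K^j\delta^j)$, together with its cross terms with $(\delta^j,0)$ at $\sanc j$. The expectation is $\tr(\bar Q^j\Xi^j)$ plus a polynomial of degree at most two in $(Z^j,K^j)$. Here $\bar Q^j$ is the closed-loop LQR stage cost matrix, so $\bar Q^j=P^j-F^\tp P^j_+F$. The terminal cost decomposes in the same way. Since $\Xi^j_0=0$,
\[
\sum_t\tr(\bar Q^j_t\Xi^j_t)+\tr(P^j_T\Xi^j_T)
=\sum_t\tr\bigl(P^j_{t+1}(\Xi^j_{t+1}-F_t\Xi^j_tF_t^\tp)\bigr).
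\]
By~\eqref{eq:Xi}, this eliminates $\Xi^j$ and leaves a polynomial $\varphi_t(Z_t,K_t)$ of degree at most two at each time. The remaining terminal terms are absorbed into $\varphi_{T-1}$.

Finally, the controller runs the Kalman filters for the subsystems $\anc j$, which supply $\delta^j$ and $\nu^j$. It updates $\eta^j$ by the first row of~\eqref{eq:update} and applies~\eqref{eq:rule}. Its matrices at time $t$ involve only the quantities named in the lemma.\qed

\end{document}
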